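\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thr}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathsf{E}}
\newcommand{\EG}{\mathsf{E}_{\mathcal G}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\NN}{\mathcal N}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hz}{\widehat z}
\newcommand{\Elin}{\mathcal E_{\rm lin}}
\newcommand{\Elog}{\mathcal E_{\log}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Normal approximation of the maximum likelihood estimator for cooperative sequential adsorption, from sparse samples to jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penrose and Shcherbakov proved that the maximum likelihood estimator for cooperative sequential adsorption is asymptotically normal when the density of observed points tends to a positive limit below the jamming density. We remove this assumption and find the rate of convergence. Suppose that the model has $N$ parameters and that $\ell$ points are observed in a cube of volume $m$, or all points if jamming comes first. Then the error of normal approximation over convex sets is $O(n^{-1/2})$, where $n=\min(\ell^{N+1}/m^N,m)$. This order cannot be improved, and no consistent estimator exists when $n$ stays bounded.
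\end{abstract}

\section{Introduction}

This paper takes up the study of likelihood inference for cooperative sequential adsorption (CSA) begun by Penrose and Shcherbakov \cite{PS09,PS11}. In CSA, points are deposited one at a time in a window, and the chance that a location receives the next point depends on how many earlier points lie near it. Models of this kind come from surface physics and chemistry \cite{Evans}. The continuum version considered here was introduced in \cite{Sch06}, and it serves as a statistical model for time series of spatial locations.

Consistency of the maximum likelihood estimator (MLE) was proved in \cite{PS09} and its asymptotic normality in \cite{PS11}. Both results assume that the number of observed points per unit volume converges to a limit strictly between zero and the jamming density, and no rate of normal approximation is given. To our knowledge they remain the strongest results on this estimator; see the survey \cite{Sch23}.

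More is known about sums of local functionals of the pattern. When the number of attempted depositions per unit volume is fixed, limit theorems and rates follow from stabilization \cite{PY02,PY05,BYY}. For random sequential adsorption (RSA) at jamming in a window of volume $m$, Schreiber, Penrose and Yukich \cite{SPY} proved a central limit theorem with rate $(\log m)^{3d}m^{-1/2}$, and suggested that their method should extend to CSA. The score function of CSA is not a sum of this kind. Each of its terms is normalised by an integral over the whole window, and observation stops when a global count reaches a given value. The score is a martingale, but the general Berry--Esseen bounds for martingales give no better than $m^{-1/4}$ when the normalised conditional variance fluctuates on the scale $m^{-1/2}$; see \cite{Mourrat}.

Our main result is a Berry--Esseen bound for the MLE which holds for every sample size, up to and including jamming. In the setting of \cite{PS11}, and at jamming, it is of order $m^{-1/2}$, with no logarithmic factor. We also prove lower bounds. These show that the rate is optimal, and that for a model with $N$ parameters the MLE is asymptotically normal exactly when the sample size grows faster than $m^{N/(N+1)}$.

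The proof combines a martingale expansion for smooth test functions, of the type introduced by Mykland \cite{Myk93,Myk95}, with a separate source of smoothness. Yoshida \cite{Yoshida} used Malliavin calculus for this purpose. We use many small rearrangements of the pattern which leave the deposition times unchanged. Conditioning on everything except such local changes is a familiar way to bound variances from below \cite{AB}. Here it allows us to apply a theorem of Shao and Zhang \cite{SZ} on nonlinear functions of independent variables.

\section{CSA and its jammed state}
\label{model}

Fix an interaction radius $R>0$ and an integer $N\ge1$. Let $\beta_0=1$, let $\beta_j=0$ for $j>N$, and let
$$\beta=(\beta_1,\dots,\beta_N)\in[1/b,b]^N,$$
where $b>1$ is arbitrary but fixed. (The case $N=0$ would be RSA.) Let $D_m\subset\R^d$ be a cube of volume $m\ge1$. Two points are {\em neighbours} if their distance is at most $R$. Write $\nu(x,X(k))$ for the number of neighbours of $x$ in $X(k)=(X_1,\dots,X_k)$. Given $X(k)$, the next point $X_{k+1}$ has density
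\begin{equation}
\label{dens}
\frac{\beta_{\nu(x,X(k))}}{\int_{D_m}\beta_{\nu(y,X(k))}\,dy},\qquad x\in D_m.
\end{equation}
The process {\em jams} at the first $k$ for which the denominator vanishes, and we call this index $\kappa$. A set of diameter at most $R$ never receives more than $N+1$ points, so $\kappa$ is at most a constant times $m$.

We construct the process by thinning. Take a Poisson process of unit intensity on $D_m\times(0,\infty)\times(0,b)$. Its points are called {\em arrivals}, and their coordinates are location, time and mark. An arrival with $j$ previously accepted neighbours is accepted if its mark is at most $\beta_j$. The accepted locations, in order of time, follow (\ref{dens}). The times are used only in the proofs and are not observed.

\section{Notation and assumptions}

Choose $\ell\in\{1,2,\dots\}\cup\{\infty\}$. We observe $X(\ell^*)$, where $\ell^*=\min(\ell,\kappa)$, so $\ell=\infty$ means observation until jamming. As in \cite{PS11}, the radius $R$ is known. No relation between $\ell$ and $m$ is assumed. Put
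$$\mu=\min(\ell/m,1),\qquad n_j=m\mu^{j+1}\quad(0\le j\le N),\qquad
n=n_N=\min\Big(\frac{\ell^{N+1}}{m^N},\,m\Big).$$

Let $t_j$ be the number of $k<\ell^*$ with $\nu(X_{k+1},X(k))=j$, and let $\Gamma_{j,k}$ be the volume of $\{x\in D_m:\nu(x,X(k))=j\}$. Here and below $k$ starts from $0$. Whether a pattern is jammed does not depend on $\beta$, so the log likelihood is
\begin{equation}
\label{like}
L(\beta')=\sum_{j=1}^N t_j\log\beta'_j-\sum_{k<\ell^*}\log\Big(\Gamma_{0,k}+\sum_{j=1}^N\beta'_j\Gamma_{j,k}\Big),\qquad\beta'\in(0,\infty)^N.
\end{equation}
Let $\hb$ be the maximiser of $L$ if there is exactly one, and $(1,\dots,1)$ otherwise. The expected and observed information matrices are
$$J=-\E\nabla^2L(\beta),\qquad \widehat J=-\nabla^2L(\hb).$$
Put $\widehat\sigma_j^2=(\widehat J^{-1})_{jj}$ if $\widehat J$ is positive definite, and $\widehat\sigma_j=1$ otherwise. Let $B=\diag(\beta_1,\dots,\beta_N)$.

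We write $\NN(\Sigma)$ for a centred Gaussian vector with covariance $\Sigma$, and
$$d_c(T,T')=\sup_U|\P(T\in U)-\P(T'\in U)|,$$
where $U$ ranges over convex Borel sets. This distance does not increase under affine maps. The symbols $|\cdot|$, $\|\cdot\|_r$ and $\preceq$ denote the Euclidean norm of a vector or array, the $L^r$ norm, and the usual order on symmetric matrices. The positive constants $c,C,n_*$, and those implied by $O(\cdot)$, depend only on $d,N,R,b$. The values of $c$ and $C$ may change from line to line.

\section{The results}

The main theorem of \cite{PS11} states that if $\ell/m$ converges to a limit in $(0,\theta_\infty)$, where $\theta_\infty$ is the jamming density, then $\sqrt m(\hb-\beta)$ converges in distribution to $\NN((J^{(0)})^{-1})$. Here $J^{(0)}$ is the limit in probability of $-\nabla^2L(\beta)/m$, and so, by bounded convergence, the limit of $J/m$.

We begin with the information matrix and the score function.

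\begin{thr}
\label{score}
If $n\ge n_*$, then
$$c\,\diag(n_1,\dots,n_N)\preceq J\preceq C\,\diag(n_1,\dots,n_N),\qquad
d_c\big(\nabla L(\beta),\NN(J)\big)\le\frac C{\sqrt n}.$$
\end{thr}

The errors of normal approximation for the MLE, on the original and on the logarithmic scale, are
$$\Elin=d_c\big(J^{1/2}(\hb-\beta),\NN(I)\big),\qquad
\Elog=d_c\big(J^{1/2}B(\log\hb-\log\beta),\NN(I)\big),$$
where logarithms are taken coordinatewise. The next theorem is our main result.

\begin{thr}
\label{main}
If $n\ge n_*$, then with probability at least $1-C/n$ the likelihood has a unique maximiser and $t_N>0$. Moreover,
$$\Elin+\Elog\le\frac C{\sqrt n},$$
and, for $j=1,\dots,N$,
$$d_c\Big(\frac{\hb_j-\beta_j}{\widehat\sigma_j},\NN(1)\Big)\le\frac C{\sqrt n},\qquad
d_c\big(2L(\hb)-2L(\beta),\chi^2_N\big)\le\frac C{\sqrt n}.$$
\end{thr}

Thus $\beta_j$ is estimated with an error of order $n_j^{-1/2}$, and in sparse samples these orders differ from one coordinate to another. Neither the bound nor the range of sample sizes can be improved.

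\begin{thr}
\label{lower}
{\rm (i)} If $n\ge n_*$, then $\Elin+\Elog\ge c/\sqrt n$.

{\rm (ii)} There is $\mu_1>0$, depending only on $d,N,R,b$, such that $\Elin\ge c/\sqrt n$ whenever $n\ge n_*$ and $\mu\le\mu_1$.

{\rm (iii)} Along any sequence of pairs $(m,\ell)$ on which $n$ is bounded, $\Elin$ is bounded away from zero, and no estimator of $\beta_N$ is consistent for all $\beta$.
\end{thr}

Weak convergence to $\NN(I)$ is equivalent to convergence in $d_c$. Theorems \ref{main} and \ref{lower} therefore give the following extension of the theorem of \cite{PS11}.

\begin{cor}
Let $m\to\infty$ and let $\ell=\ell_m\le\infty$ be arbitrary. Then $J^{1/2}(\hb-\beta)$ converges in distribution to $\NN(I)$ if and only if $\ell_m/m^{N/(N+1)}\to\infty$.
\end{cor}

{\bf Remark.} The intervals $\hb_j\pm1.96\,\widehat\sigma_j$ were computed in \cite{PS11} for simulated patterns, including jammed ones. Theorem \ref{main} bounds their coverage error by $C/\sqrt n$, although we do not make $C$ explicit. If $N$ is unknown, the estimator $\max\{j:t_j>0\}$ of \cite{PS09} equals $N$ with probability at least $1-C/n$, so the upper bounds are unaffected. For $\mu>\mu_1$ our lower bound concerns the sum $\Elin+\Elog$, and we do not claim it for each term.

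\section{The model likelihood}

For $\gamma=(\gamma_0,\dots,\gamma_N)\in[0,\infty)^{N+1}$ put
$$Z(\gamma)=\sum_{j=0}^N\beta_j\gamma_j,\qquad p_j(\gamma)=\frac{\beta_j\gamma_j}{Z(\gamma)},\qquad p(\gamma)=(p_1(\gamma),\dots,p_N(\gamma)),$$
with $p(0)=0$. Write $\Gamma_k=(\Gamma_{0,k},\dots,\Gamma_{N,k})$, $P_k=p(\Gamma_k)$, $t=(t_1,\dots,t_N)$ and $q(p)=\diag(p)-pp^T$.

Let $\mathcal L(h)=L(\beta_1e^{h_1},\dots,\beta_Ne^{h_N})-L(\beta)$. By (\ref{like}),
\begin{equation}
\label{deriv}
\nabla\mathcal L(h)=t-\sum_{k<\ell^*}P_k^h,\qquad-\nabla^2\mathcal L(h)=\sum_{k<\ell^*}q(P_k^h),
\end{equation}
where $p^h_j=p_je^{h_j}/(1+\sum_ip_i(e^{h_i}-1))$. With $x_0=0$ and $p_0=1-\sum_{j\ge1}p_j$ we have $x^Tq(p)x=\min_y\sum_{j=0}^Np_j(x_j-y)^2$. Hence
\begin{equation}
\label{tilt}
e^{-2|h|}q(p)\preceq q(p^h)\preceq e^{2|h|}q(p).
\end{equation}
Inequalities of this form are used for logistic regression in \cite{Bach}.

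Let $\mathcal F_k$ be generated by the first $k$ points, and let $\xi_{k+1}\in\R^N$ have coordinates ${\bf 1}\{\nu(X_{k+1},X(k))=j\}$. On the $\mathcal F_k$-measurable event $\{k<\ell^*\}$, its conditional mean is $P_k$ and its conditional covariance is $q(P_k)$. This is the martingale structure used in \cite{PS11}. Put $A=\diag(n_1^{-1/2},\dots,n_N^{-1/2})$ and $\zeta_k=A(\xi_{k+1}-P_k)$, and define
$$W=\sum_{k<\ell^*}\zeta_k=AB\nabla L(\beta),\qquad V=A\sum_{k<\ell^*}q(P_k)A,\qquad\Sigma=\E V.$$
Then $\E W=0$ and $\Sigma=\Cov W=ABJBA$. We also need
$$G=\sqrt n\,(V-\Sigma),\qquad Y=(W,G),\qquad F_{ijl}=\sqrt n\sum_{k<\ell^*}\E(\zeta_{k,i}\zeta_{k,j}\zeta_{k,l}\mid\mathcal F_k).$$

For $1\le j\le N$, a {\em $j$-sum} is a random variable
\begin{equation}
\label{jsum}
H=\sum_{k<\ell^*}\phi(\Gamma_k),\qquad\phi(\gamma)=p_j(\gamma)\,\pi(p(\gamma)),
\end{equation}
where $\pi$ is a polynomial of degree at most two with coefficients bounded by $3$. Each of
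\begin{equation}
\label{examples}
t_j-\sqrt{n_j}\,W_j,\qquad\sqrt{n_in_j}\,V_{ij},\qquad\sqrt{n_in_jn_l/n}\,F_{ijl}
\end{equation}
is a $j$-sum.

Finally, let $K(s)$ be the number of arrivals accepted by time $s$, and put $\gamma(s)=\Gamma_{K(s)}$. The counting process $K$ has intensity $Z(\gamma(s-))$. The following lemma is proved in the Appendix.

\begin{lm}
\label{gam}
For $s>0$ and $0\le j\le N$ we have $\E\gamma_j(s)\le Cms^j$. If $m\ge n_*$, then also
$$\Var\,\gamma_j(s)\le Cm\min\big(s^j,(1+s)^{-2-c}\big).$$
\end{lm}

\section{Proofs}

Unless stated otherwise we assume $n\ge n_*$, with $n_*$ as large as needed. Note that $m\ge n$. The central estimate says that $W$ is close to Gaussian, and remains so under quadratic perturbations.

\begin{lm}
\label{key}
{\rm (a)} $cI\preceq\Sigma\preceq CI$ and $\E|G|^2\le C\mu$. In particular, $\E|Y|^2\le C$.

{\rm (b)} If $T$ is a function of the sample with $|T-W|\le C_1n^{-1/2}|Y|^2$, then $d_c(T,\NN(\Sigma))\le Cn^{-1/2}$, where $C$ depends also on $C_1$.
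\end{lm}

Theorem \ref{score} follows from (a) and from (b) with $T=W$. We first deduce Theorem \ref{main}, and then prove the lemma.

\subsection{Proof of Theorem \ref{main}}
\label{pfmain}

Put $l(z)=\mathcal L(Az)$ and $V(z)=-\nabla^2l(z)$. Then $\nabla l(0)=W$, and (\ref{tilt}) gives
\begin{equation}
\label{Vz}
e^{-2|z|/\sqrt n}\,V\preceq V(z)\preceq e^{2|z|/\sqrt n}\,V.
\end{equation}
Let $\Omega_1=\{|Y|\le c_1\sqrt n\}$ with $c_1$ a small constant. By Lemma \ref{key}(a), $\P(\Omega_1^c)\le C/n$.

On $\Omega_1$ we have $cI\preceq V\preceq CI$. So $l$ is strictly concave, and $l(z)\le|W||z|-c|z|^2$ for $|z|\le\sqrt n$. If $c_1$ is small, $l$ is negative on the sphere $|z|=\sqrt n$. It therefore has a unique maximiser $\hz$, and $|\hz|\le C|W|\le\sqrt n$. As $V_{NN}>0$, the equation $\nabla\mathcal L(A\hz)=0$ and (\ref{deriv}) give $t_N>0$.

By (\ref{Vz}), on $\Omega_1$,
\begin{equation}
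\label{Vclose}
|V(s\hz)-\Sigma|\le Cn^{-1/2}|Y|,\qquad0\le s\le1.
\end{equation}
We now exhibit four statistics which satisfy the inequality in Lemma \ref{key}(b) on $\Omega_1$.

\begin{enumerate}
\item $T_1=\Sigma\hz=\Sigma A^{-1}(\log\hb-\log\beta)$. Use (\ref{Vclose}) and $W=\int_0^1V(s\hz)\hz\,ds$.
\item $T_2=\Sigma(AB)^{-1}(\hb-\beta)$. The $j$th coordinate of $\Sigma^{-1}T_2$ is
$$\sqrt{n_j}\,\big(e^{\hz_j/\sqrt{n_j}}-1\big)=\hz_j+O(n^{-1/2}|\hz|^2).$$
\item $T_3=T_2\sqrt{(J^{-1})_{jj}}/\widehat\sigma_j$. The gradient of $L$ vanishes at $\hb$, so $\widehat\sigma_j^2=\hb_j^2(V(\hz)^{-1})_{jj}/n_j$, while $(J^{-1})_{jj}=\beta_j^2(\Sigma^{-1})_{jj}/n_j$. The scalar factor is thus $1+O(n^{-1/2}|Y|)$.
\item $T_4=T_1\,(2l(\hz)/\hz^T\Sigma\hz)^{1/2}$, with $T_4=0$ if $\hz=0$. Since $l(\hz)=\int_0^1s\,\hz^TV(s\hz)\hz\,ds$, the scalar factor is again $1+O(n^{-1/2}|Y|)$.
\end{enumerate}

Set $T_i=W$ outside $\Omega_1$. Lemma \ref{key}(b) gives $d_c(T_i,\NN(\Sigma))\le Cn^{-1/2}$. Linear maps applied to $T_1,T_2,T_3$ yield the bounds on $\Elog$, on $\Elin$ and on the studentised estimator. The last assertion follows because $2L(\hb)-2L(\beta)=T_4^T\Sigma^{-1}T_4$ on $\Omega_1$ and ellipsoids are convex. \fin

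\subsection{Proof of Lemma \ref{key}}

We use three propositions, which are proved in the next three subsections.

\begin{prop}
\label{var}
Every $j$-sum $H$ satisfies $\E|H|\le C(1+n_j)$ for all $m$ and $\ell$, and $\Var H\le C\mu n_j$ for $n\ge n_*$.
\end{prop}

Apply this to (\ref{examples}), taking $j$ to be the largest of the indices. We obtain
\begin{equation}
\label{mom}
\Sigma\preceq CI,\qquad\E|G|^2\le C\mu,\qquad\E|F|^2\le C.
\end{equation}

\begin{prop}
\label{exp}
Let $f(x)=\int e^{iu\cdot x}\lambda(du)$ for a complex measure $\lambda$ on $\R^N$ with $M_f=\int(1+|u|)^6|\lambda|(du)<\infty$. Then
\begin{multline*}
\E f(W)-\E f(\NN(\Sigma))\\
=\frac1{\sqrt n}\,\E\Big(\frac12\sum_{i,j}G_{ij}\partial_{ij}f(W)+\frac16\sum_{i,j,l}F_{ijl}\partial_{ijl}f(W)\Big)+O\Big(\frac{M_f}n\Big).
\end{multline*}
\end{prop}

For a function $\Psi$ of signs $\epsilon_a\in\{-1,1\}$, let $\nabla_a\Psi=\frac12(\Psi|_{\epsilon_a=1}-\Psi|_{\epsilon_a=-1})$. Write $\EG$ for conditional expectation given a $\sigma$-algebra $\mathcal G$.

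\begin{prop}
\label{signs}
There are a $\sigma$-algebra $\mathcal G$, a $\mathcal G$-measurable finite family of weights $0<w_a\le n^{-1/2}$, and signs $\epsilon_a$, such that given $\mathcal G$ the signs are independent and uniform and determine the sample. Moreover, on an event $\Omega_0\in\mathcal G$ with $\P(\Omega_0^c)\le C/n$, we have $\sum_aw_a^2\le C$, every entry $\Psi$ of $W$, $G$ or $F$ satisfies
\begin{equation}
\label{tame}
|\nabla_a\Psi|\le Cw_a,\qquad|\nabla_a\nabla_{a'}\Psi|\le Cn^{-1/2}w_aw_{a'},
\end{equation}
and the vectors $v_a=\EG\nabla_aW$ satisfy $\Sigma_{\mathcal G}:=\sum_av_av_a^T\succeq cI$.
\end{prop}

We also use the following case of \cite[Corollary 2.3]{SZ}. Let $\epsilon_a$ be independent uniform signs and $S=\sum_a\epsilon_av_a$, with $v_a\in\R^N$ and $\Cov S\succeq cI$. Let $T',\Delta,\Delta^{(a)}$ be functions of the signs such that $|T'-S|\le\Delta$ and $\Delta^{(a)}$ does not depend on $\epsilon_a$. Then
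\begin{equation}
\label{SZ}
d_c(T',\NN(\Cov S))\le C\Big(\sum_a|v_a|^3+\E(|S|\Delta)+\sum_a|v_a|\,\E|\Delta-\Delta^{(a)}|\Big).
\end{equation}

{\em Step 1: linearisation in the signs.} On $\Omega_0$, expand an entry $\Psi$ in the orthonormal basis formed by products of signs:
$$\Psi=\Psi^0+\sum_a\epsilon_a\Psi_a+\Psi',\qquad\Psi^0=\EG\Psi,\quad\Psi_a=\EG\nabla_a\Psi.$$
Here $\Psi'$ collects the terms of degree at least two. Parseval's identity and (\ref{tame}) give
\begin{equation}
\label{rem}
\begin{split}
\EG(\nabla_a\Psi')^2&\le\sum_{a'}\EG(\nabla_a\nabla_{a'}\Psi)^2\le Cw_a^2/n,\\
\EG(\Psi')^2&\le\sum_a\EG(\nabla_a\Psi')^2\le C/n.
\end{split}
\end{equation}
In particular $W=W^0+S+W'$ with $S=\sum_a\epsilon_av_a$. By orthogonality, the conditional covariance of $W$ is at least $\Sigma_{\mathcal G}$ on $\Omega_0$. Hence $\Sigma\succeq cI$, which together with (\ref{mom}) proves (a).

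{\em Step 2: comparison with a Gaussian mixture.} Let $\widetilde W$ be conditionally Gaussian given $\mathcal G$, with mean $W^0$ and covariance $\Sigma_{\mathcal G}$ on $\Omega_0$, and standard outside $\Omega_0$. On $\Omega_0$ apply (\ref{SZ}) conditionally, with
$$T'=T-W^0,\qquad\Delta=|W'|+C_1n^{-1/2}|Y|^2,\qquad\Delta^{(a)}=\Delta|_{\epsilon_a=1}.$$
We have $\sum_a|v_a|^3\le Cn^{-1/2}$ and
$$|\Delta-\Delta^{(a)}|\le2|\nabla_aW'|+Cn^{-1/2}w_a(1+|Y|).$$
The bounded differences inequality gives $\EG|Y-\EG Y|^4\le C$. With (\ref{rem}) and the Cauchy--Schwarz inequality, the right side of (\ref{SZ}) is therefore at most $Cn^{-1/2}(1+|\EG Y|^2)$. Taking expectations, we obtain
\begin{equation}
\label{mix}
d_c(T,\widetilde W)\le Cn^{-1/2},\qquad d_c(W,\widetilde W)\le Cn^{-1/2},
\end{equation}
the second bound being a special case of the first. So it suffices to prove (b) for $T=W$.

{\em Step 3: smoothing.} Put $r=n^{1/(4N+12)}$, so that $r^5\le\sqrt n$. It is enough to consider convex sets $U$ inside the ball $\{|x|\le r\}$. Indeed, the bound for the ball itself then gives $\P(|W|>r)\le Cn^{-1/2}$.

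Fix a real Schwartz function $\vartheta$ on $\R^N$ whose Fourier transform equals $1$ near the origin and vanishes outside the unit ball. Its integral is $1$ and all its other moments vanish. Let
$$f(x)=\int{\bf 1}_U(x-y)\,r^N\vartheta(ry)\,dy.$$
For a multi-index $\alpha$ with $|\alpha|\le5$, the function $\partial^\alpha f$ is a signed mixture of indicators of convex sets, with total mass at most $Cr^{|\alpha|}$. So for any random vectors $\Xi,\Xi'$,
\begin{equation}
\label{f1}
|\partial^\alpha f|\le Cr^{|\alpha|},\qquad|\E\partial^\alpha f(\Xi)-\E\partial^\alpha f(\Xi')|\le Cr^{|\alpha|}d_c(\Xi,\Xi').
\end{equation}
If $\Xi$ is Gaussian, with any mean and with covariance between $cI$ and $CI$, then
\begin{equation}
\label{f2}
|\E\partial^\alpha f(\Xi)|\le C,\qquad|\E f(\Xi)-\P(\Xi\in U)|\le Cr^{-2N-6}=Cn^{-1/2}.
\end{equation}
The first bound follows by integration by parts. For the second, move the convolution onto the Gaussian density and expand that density by Taylor's formula in $L^1$, with remainder of order $2N+6$.

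By (\ref{mix}), (\ref{f1}) and (\ref{f2}),
$$\P(W\in U)-\P(\NN(\Sigma)\in U)=\E f(W)-\E f(\NN(\Sigma))+O(n^{-1/2}).$$
The Fourier transform of $f$ is bounded by $Cr^N$ and vanishes for $|u|>r$. Hence $M_f\le Cr^{2N+6}=C\sqrt n$. By Proposition \ref{exp} it remains to show that
\begin{equation}
\label{goal}
|\E(\Psi g(W))|\le C
\end{equation}
whenever $\Psi$ is an entry of $G$ or $F$ and $g=\partial^\alpha f$ with $|\alpha|\le3$.

{\em Step 4: proof of (\ref{goal}).} Restrict the expectation to $\Omega_0$, replace $W$ by $W^0+S$, and then drop $\Psi'$. By (\ref{mom}), (\ref{rem}), (\ref{f1}) and the Cauchy--Schwarz inequality, each change costs at most $Cr^4n^{-1/2}\le C$.

By (\ref{SZ}) with $\Delta=0$, the conditional law of $S$ is within $Cn^{-1/2}$ of that of $\NN(\Sigma_{\mathcal G})$ in the distance $d_c$. So (\ref{f1}) and (\ref{f2}) give
$$|\EG\,g(W^0+S)|+|\EG\nabla g(W^0+S)|\le C.$$
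By Taylor's formula,
$$\EG\big(\epsilon_ag(W^0+S)\big)=\EG\nabla_a\big[g(W^0+S)\big]=v_a\cdot\EG\nabla g(W^0+S)+O(r^5w_a^2)=O(w_a).$$
Consequently
$$\Big|\EG\Big(\big(\Psi^0+\sum_a\epsilon_a\Psi_a\big)g(W^0+S)\Big)\Big|\le C|\Psi^0|+C\sum_aw_a^2.$$
Integrating over $\Omega_0$ proves (\ref{goal}), and hence the lemma. \fin

\subsection{Proof of Proposition \ref{var}}

Let $\omega$ be the volume of a ball of radius $R$. Let $\mu_0\le\min(1/2,1/(2\omega))$ be a positive constant, to be fixed in Section \ref{pfsigns}. Since $k$ balls cover a volume of at most $k\omega$,
\begin{equation}
\label{early}
Z(\Gamma_k)\ge m/2,\qquad|Z(\Gamma_k)/m-1|+|P_k|\le Ck/m\qquad\mbox{for }k\le\mu_0m.
\end{equation}
We call the case $\mu\le\mu_0$ {\em sparse} and put $s^*=4\mu$. We call the case $\mu>\mu_0$ {\em dense} and put $s^*=\infty$. In the dense case every $n_j$ is comparable to $m$. In the sparse case $\ell^*=\ell=\mu m$, and none of the constants in this subsection depends on $\mu_0$.

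Let $\tau=\min(s^*,\inf\{s:K(s)=\ell\})$ and, with $\phi$ as in (\ref{jsum}), let
$$H'=\int_0^\tau\phi(\gamma(s-))\,dK(s).$$
In the dense case $H'=H$. In the sparse case, (\ref{early}) and comparison with a Poisson process of rate $m/2$ give
\begin{equation}
\label{late}
\P(K(s^*)<\ell)\le e^{-c\ell}.
\end{equation}
Then $\E(H-H')^2\le C\ell^2e^{-c\ell}\le C/\ell$. When $n\ge1$ this is at most $C\mu n_j$, because $\ell\mu\ge n$. So we may work with $H'$.

We have $\E\int_0^{s^*}\beta_j\gamma_j(s)\,ds\le Cn_j$. This follows from Lemma \ref{gam} in the sparse case, and in the dense case the left side is at most $\E\kappa$. The bound on $\E|H|$ follows.

For the variance put $\psi=Z\phi$ and $\bar\gamma(s)=\E\gamma(s)$. We replace $H'$ by a constant in three steps, each with $L^2$ error at most $C\sqrt{\mu n_j}$.

First we replace $H'$ by its compensator. Since $|P_k|\le C\mu$ for $k<\ell^*$,
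$$\E\Big(H'-\int_0^\tau\psi(\gamma(s))\,ds\Big)^2=\E\int_0^\tau(\phi^2Z)(\gamma(s))\,ds\le C\mu\,\E\int_0^{s^*}\gamma_j(s)\,ds\le C\mu n_j.$$

Next we replace $\gamma$ by $\bar\gamma$. We have $\psi(\gamma)=\beta_j\gamma_j\pi(p(\gamma))$ and
$$p_i(\gamma)-p_i(\bar\gamma)=\frac{\beta_i(\gamma_i-\bar\gamma_i)-p_i(\gamma)(Z(\gamma)-Z(\bar\gamma))}{Z(\bar\gamma)}.$$
Therefore, however small $Z(\gamma)$ may be,
$$|\psi(\gamma)-\psi(\bar\gamma)|\le C|\gamma_j-\bar\gamma_j|+Cp_j(\bar\gamma)|\gamma-\bar\gamma|.$$
Also $p_j(\bar\gamma(s))\le C\mu^j$ for $s<s^*$. This is trivial in the dense case, and in the sparse case it follows from Lemma \ref{gam} and $\bar\gamma_0(s)\ge me^{-b\omega s}$. In both cases Lemma \ref{gam} gives
\begin{equation}
\label{intsd}
\int_0^{s^*}\|\gamma_i(s)-\bar\gamma_i(s)\|_2\,ds\le C\sqrt{\mu n_i},\qquad0\le i\le N.
\end{equation}
Since $\mu^j\sqrt{n_0}\le\sqrt{\mu n_j}$, we conclude that $\int_0^{s^*}\|\psi(\gamma(s))-\psi(\bar\gamma(s))\|_2\,ds\le C\sqrt{\mu n_j}$.

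Finally we replace $\tau$ by a deterministic time. Let $\Lambda(s)=\E K(s)=\int_0^sZ(\bar\gamma(s'))\,ds'$, so that $\Lambda(s^*)\le Cn_0$. Doob's inequality and (\ref{intsd}) give
$$\Big\|\sup_{s\le s^*}|K(s)-\Lambda(s)|\Big\|_2\le C\sqrt{n_0}.$$
Choose $\bar\tau\in[0,s^*]$ with $\Lambda(\bar\tau)=\min(\ell,\Lambda(s^*))$. As $K(\tau)=\min(\ell,K(s^*))$, the difference $|\Lambda(\tau)-\Lambda(\bar\tau)|$ is at most twice the supremum above. Using $|\psi(\bar\gamma)|\le C\mu^jZ(\bar\gamma)$, we get
$$\Big\|\int_{\bar\tau}^\tau\psi(\bar\gamma(s))\,ds\Big\|_2\le C\mu^j\|\Lambda(\tau)-\Lambda(\bar\tau)\|_2\le C\mu^j\sqrt{n_0}\le C\sqrt{\mu n_j}.$$
The remaining quantity $\int_0^{\bar\tau}\psi(\bar\gamma(s))\,ds$ is a constant. \fin

\subsection{Proof of Proposition \ref{exp}}

Fix $u\in\R^N$. Let $s_k$, $c_k$ and $\varphi_k$ be the conditional expectations, given $\mathcal F_k$, of $(u\cdot\zeta_k)^2$, $(u\cdot\zeta_k)^3$ and $e^{iu\cdot\zeta_k}$. Put
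$$\Theta=\frac12\Big(\sum_{k<\ell^*}s_k-u^T\Sigma u\Big)+\frac i6\sum_{k<\ell^*}c_k=\frac1{\sqrt n}\Big(\frac12u^TGu+\frac i6F[u,u,u]\Big),$$
where $F[u,u,u]$ is the cubic form with coefficients $F$. By (\ref{mom}), $\E|\Theta|^2\le C(1+|u|)^6/n$. The proposition follows by integration against $\lambda$ once we show that
\begin{equation}
\label{cf}
\big|\E\big(e^{iu\cdot W}(1+\Theta)\big)-e^{-u^T\Sigma u/2}\big|\le C(1+|u|)^6/n.
\end{equation}
The left side is at most $3+\E|\Theta|^2$, so we may assume $|u|\le n^{1/6}$. Since $|u\cdot\zeta_k|\le2|u|/\sqrt n$,
$$-\log\varphi_k=\frac{s_k}2+\frac{ic_k}6+O(|u|^2s_k/n).$$
Let $\sigma$ be the largest integer not exceeding $\ell^*$ such that $\sum_{k<\sigma}s_k\le u^T\Sigma u+1$. Then $\{k<\sigma\}\in\mathcal F_k$, so
$$\Pi=e^{-u^T\Sigma u/2}\prod_{k<\sigma}\frac{e^{iu\cdot\zeta_k}}{\varphi_k}$$
has mean $e^{-u^T\Sigma u/2}$. The expansion of $\log\varphi_k$ shows that $|\Pi|\le C$.

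If $\sigma=\ell^*$, then ${\rm Re}\,\Theta\le1/2$ and $\Pi=e^{iu\cdot W}\exp(\Theta+O((1+|u|)^4/n))$. If $\sigma<\ell^*$, then $|\Theta|>1/2$. In both cases
$$|\Pi-e^{iu\cdot W}(1+\Theta)|\le C|\Theta|^2+C(1+|u|)^4/n,$$
and (\ref{cf}) follows on taking expectations. \fin

\subsection{Proof of Proposition \ref{signs}}
\label{pfsigns}

{\em The signs.} Choose between $cm$ and $Cm$ disjoint cubes of side $12R$ in $D_m$, called {\em boxes}. In each box let $O$ be the ball of radius $\eta\le R/4$ about the centre, and let $O'$ be its translate by $3R$ along the first axis. The constant $\eta$ is fixed at the end of the proof. Put $k_0=m\min(\mu,\mu_0)$ and $s_0=k_0/(2bm)$, and note that $cn\le k_0\le\ell$.

A box has {\em type} $j\in\{1,\dots,N\}$ if it satisfies the relevant condition below, and all arrivals mentioned in that condition have marks at most $1/b$.
\begin{itemize}
\item Sparse case. The box receives exactly $j+1$ arrivals up to time $s^*$, all of them before $s_0$. The first $j$ lie in $O$, and the last lies in $O\cup O'$.
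\item Dense case. The box receives exactly $j+2$ arrivals up to time $s_0$. The first $j+1$ come before $s_0/3$ and the last comes after $2s_0/3$. The first $j$ lie in $O$. Of the other two, one lies in $O$ and one in $O'$.
\end{itemize}
Let $a$ range over the boxes which have a type, call that type $j(a)$, and put $w_a=n_{j(a)}^{-1/2}$. Set $\epsilon_a=1$ if arrival number $j(a)+1$ lies in $O$, and $\epsilon_a=-1$ otherwise.

In the sparse case we reverse a sign by translating the last of these arrivals to the other ball. In the dense case we reverse it by exchanging the locations of the last two. These operations are commuting involutions which preserve the types and the law of the Poisson process. Let $\mathcal G$ be generated by the Poisson process with all negative signs reversed. Given $\mathcal G$, the signs are independent and uniform, and they determine the whole process.

The arrivals which define a type are accepted for either sign, and they are more than $2R$ away from the boundary of their box. In the dense case the {\em set} of points accepted by time $s_0$ does not depend on the signs, and so neither does the later evolution. In both cases, therefore, $(K(s))_{s\le s^*}$ is $\mathcal G$-measurable.

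{\em The event $\Omega_0$.} Let $\Omega_0\in\mathcal G$ be the event that
\begin{enumerate}
\item[(i)] for each $j$, the number of boxes of type $j$ lies between $cn_j$ and $Cn_j$;
\item[(ii)] $K(s_0)\le k_0$;
\item[(iii)] $K(s^*)\ge\ell$ in the sparse case, and $K(2s_0/3)-K(s_0/3)\ge ms_0/12$ in the dense case;
\item[(iv)] for at least one choice of the signs, $\sum_{k<\ell^*}p_j(\Gamma_k)\le Cn_j$ for $1\le j\le N$.
\end{enumerate}
The number in (i) is binomial with mean comparable to $n_j$. The number of arrivals by time $s_0$ is Poisson with mean $k_0/2$, which controls (ii). For (iii), use (\ref{late}) and the fact that $K$ has intensity at least $m/2$ while $K\le k_0$. For (iv), use Proposition \ref{var} and Chebyshev's inequality. With suitable constants we get $\P(\Omega_0^c)\le C/n$. By (i), $\sum_aw_a^2\le C$ on $\Omega_0$.

{\em Dependence on the signs.} Work on $\Omega_0$, where $\ell^*$ does not depend on the signs. Let $\mathcal K_a$ be the set of $k<\ell^*$ for which $X(k)$ has exactly $j(a)+1$ points in box $a$. This set is determined by $\mathcal G$ and lies in $[0,k_0)$. In the dense case it has at least $cm$ elements, by (iii). Different boxes affect disjoint regions, so
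\begin{equation}
\label{affine}
t=t^0+\sum_a\epsilon_ah_a,\qquad\Gamma_k=\Gamma_k^0+\sum_a\epsilon_ag_a{\bf 1}\{k\in\mathcal K_a\}\quad(k<\ell^*),
\end{equation}
with $\mathcal G$-measurable coefficients.

To describe the coefficients, let $e_1,\dots,e_N$ be the unit vectors of $\R^N$ and let $e_{N+1}=0$. Then $h_a=e_{j(a)}/2$ in the sparse case and $h_a=0$ in the dense case. Next, $|g_a|\le C$, and the coordinates of $g_a$ with index above $j(a)+1$ vanish. Up to errors $O(\eta)$ in volume, $j+1$ points in $O$ cover a volume $\omega$ exactly $j+1$ times. By contrast, $j$ points in $O$ and one in $O'$ cover a volume $\omega$ exactly $j$ times and another volume $\omega$ once. Hence coordinates $1,\dots,N$ of $g_a$ form the vector
\begin{equation}
\label{ga}
-\frac\omega2\,u_{j(a)}+O(\eta),\qquad u_j=e_1+e_j-e_{j+1}.
\end{equation}

Use (\ref{affine}) to extend $t$ and $\Gamma_k$, and with them $W$, $G$ and $F$, to all $\epsilon_a\in[-1,1]$. Write $\partial_a=\partial/\partial\epsilon_a$. The bounds (\ref{early}) persist by convexity. The differences in (\ref{tame}) are averages of the corresponding derivatives, except that $\nabla_a\nabla_a=0$. So it suffices to bound derivatives.

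Let $H$ be a $j$-sum and $\chi_a={\bf 1}\{j(a)\ge j-1\}$. Only boxes with $\chi_a=1$ affect $\Gamma_{j,k}$, and there are at most $Cn_{j-1}$ of them. Together with (iv) and $k_0n_{j-1}\le mn_j$, this shows that
$$\sum_{k<k_0}\Gamma_{j,k}\le Cmn_j$$
for all values of the $\epsilon_a$. The function $\phi(\gamma)$ is $\gamma_j$ times a function whose derivatives of order $i\le2$ are $O(Z(\gamma)^{-1-i})$. Putting $\rho_a=\mu\chi_a+\mu^{j+1}$, we obtain
\begin{align*}
|\partial_aH|&\le C\sum_{k<k_0}\Big(\frac{\chi_a}m+\frac{\Gamma_{j,k}}{m^2}\Big)\le C\rho_a,\\
|\partial_a\partial_{a'}H|&\le C\sum_{k<k_0}\Big(\frac{\chi_a+\chi_{a'}}{m^2}+\frac{\Gamma_{j,k}}{m^3}\Big)\le C\,\frac{\rho_a+\rho_{a'}}m.
\end{align*}
Now
\begin{equation}
\label{rho}
\rho_a\le2\mu^{(1+j-j(a))/2}=2\sqrt{\mu n_j}\,w_a,\qquad1/m\le n^{-1/2}w_a.
\end{equation}
Thus $H/\sqrt{n_j}$ satisfies (\ref{tame}). So does $t_j/\sqrt{n_j}$, by (\ref{affine}). By (\ref{examples}), each entry of $W$, $G$ or $F$ is a constant plus a linear combination of such quantities with bounded coefficients. This proves (\ref{tame}).

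{\em Nondegeneracy.} In the sparse case, (\ref{affine}) and (\ref{rho}) give
$$\partial_aW=w_a\big(\tfrac12e_{j(a)}+O(\sqrt{\mu_0})\big).$$
In the dense case, (\ref{early}), (\ref{affine}) and (\ref{ga}) give
$$\partial_aW=\frac{\omega\,\#\mathcal K_a}{2m}\,AB\big(u_{j(a)}+O(\eta+\mu_0)\big).$$
The implied constants in these two displays do not depend on $\eta$ or $\mu_0$. The same formulas hold for $v_a$, which is an average of values of $\partial_aW$.

The vectors $u_1,\dots,u_N$ form a basis. Indeed, if $x$ is orthogonal to all of them, then $x_j=jx_1$ for $j\le N$ and $(N+1)x_1=0$. We now fix $\eta$ and $\mu_0$ small enough. In either case, for every unit vector $x$ there is then a type $j$ such that $|x\cdot v_a|\ge cw_a$ for all boxes of that type. By (i), $x^T\Sigma_{\mathcal G}x\ge c$. \fin

\subsection{Proof of Theorem \ref{lower}}

(i) Let $\sigma^2=(J^{-1})_{NN}/\beta_N^2$, which is comparable to $1/n$ by Theorem \ref{score}. Let $\Phi$ be the standard normal distribution function. The probability of $\{\hb_N/\beta_N\le1+\sigma\}$ is within $\Elin$ of $\Phi(1)$ and within $\Elog$ of $\Phi(\sigma^{-1}\log(1+\sigma))$. These two numbers differ by at least $c\sigma$.

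(ii) Let $\mu\le\mu_0$ and put $y_j=\hb_j/\beta_j-1$. On the event $\Omega_1$ of Section \ref{pfmain}, the likelihood equations and (\ref{deriv}) give
$$t-\sum_{k<\ell}P_k=\sum_{k<\ell}\frac{q(P_k)y}{1+P_k\cdot y}.$$
Here $|A^{-1}y|\le C|W|$, $1+P_k\cdot y\ge e^{-1}$ and, by (\ref{early}), $|P_k\cdot y|\le C\mu|W|/\sqrt n$. As $T_2=\Sigma A^{-1}y$ on $\Omega_1$, it follows that
$$|T_2-W|\le Cn^{-1/2}(|G|+\mu|W|)|W|,\qquad\E|T_2-W|\le C\sqrt{\mu/n}.$$
Also $F_{NNN}=V_{NN}(1+O(\mu))$, so $\E|F_{NNN}-\Sigma_{NN}|\le C\sqrt\mu$ by (\ref{mom}).

Let $f(x)=-xe^{-x^2/2}$. Then $\E f'''(\NN(s))=3(1+s)^{-5/2}$ for $s>0$. By Lemma \ref{key}, $\E f'''(W_N)=\E f'''(\NN(\Sigma_{NN}))+O(n^{-1/2})$. Applying Proposition \ref{exp} to $x\mapsto f(x_N)$, we obtain
$$\E f((T_2)_N)-\E f(\NN(\Sigma_{NN}))=\frac1{\sqrt n}\Big(\frac{\Sigma_{NN}}{2(1+\Sigma_{NN})^{5/2}}+O\big(\sqrt\mu+n^{-1/2}\big)\Big).$$
For small $\mu$ and large $n$ the right side is at least $c/\sqrt n$. Since $f'$ is integrable, the left side is at most $C\Elin+C/n$.

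(iii) By Proposition \ref{var}, $J_{NN}\le C(1+n)$. If $J$ is singular, then $\Elin=1$. Otherwise $(J^{-1})_{NN}\ge c/(1+n)$. For bounded $n$, the normal approximation then gives the impossible event $\{\hb_N\le0\}$ a probability bounded away from zero.

Now let $\beta'$ be obtained from $\beta$ by multiplying $\beta_N$ by $e^h$, where $h\ne0$. By (\ref{deriv}) and (\ref{tilt}), the Kullback--Leibler divergence between the two laws of the sample is
$$-\E\mathcal L(he_N)\le\tfrac12h^2e^{2|h|}\beta_N^2J_{NN},$$
which stays bounded. The two error probabilities of any test add up to at least $\frac12\exp(\E\mathcal L(he_N))$; see \cite[Lemma 2.6]{Tsy}. So no estimator of $\beta_N$ is consistent at both $\beta$ and $\beta'$. \fin

\section*{Appendix. On fluctuations of the $\Gamma$-statistics up to jamming}
\setcounter{lm}{0}
\renewcommand{\thelm}{A.\arabic{lm}}

Here we prove Lemma \ref{gam}. The use of causal chains follows \cite{PY02}, and stabilization at jamming was established for RSA in \cite{SPY}. The idea that small holes govern the late stage goes back to Pomeau \cite{Pomeau} and Swendsen \cite{Swendsen}.

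Divide $D_m$, for large $m$, into congruent closed cubes with side in $(R,2R]$, called {\em cells}. Two cells are adjacent if they intersect, and distance between cells means graph distance. Let $Q^+$ be the union of $Q$ and the cells adjacent to it. It contains all neighbours in $D_m$ of points of $Q$, and at most $K_0$ points are ever accepted in it, where $K_0$ is a constant. A location is {\em available} if it has at most $N$ accepted neighbours. The available set shrinks with time. Let $a_Q(s)$ be its volume in $Q$ at time $s$.

\begin{lm}
\label{holes}
For $s\ge1$ and $x>0$,
$$\P(a_Q(s)>x/s)\le Ce^{-cx},\qquad\P(a_Q(s)>0)\le Cs^{-c}.$$
Consequently $\|a_Q(s)\|_4\le C(1+s)^{-1-c}$ for all $s\ge0$.
\end{lm}

{\em Proof.} Let $K_Q$ count the acceptances in $Q$ and let $\Lambda_Q$ be its compensator. Then $\Lambda_Q(s)\ge sa_Q(s)/b$. The martingale $\exp(-K_Q+(1-e^{-1})\Lambda_Q)$ has mean one, so $\E e^{csa_Q(s)}\le e^{K_0}$. This gives the first bound.

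For the second bound, we first show that
\begin{equation}
\label{small}
\P(0<a_Q(s)<c\delta^d)\le Cs^{K_0}\delta,\qquad s\ge1,\ 0<\delta\le R.
\end{equation}
Let $f(x)$ be the distance from $x$ to its $(N+1)$th nearest point among those accepted in $Q^+$ by time $s$. We may assume that there are at least $N+1$ such points, as otherwise all of $Q$ is available. The function $f$ is $1$-Lipschitz, and $x\in Q$ is available exactly when $f(x)>R$. Let $x^*$ maximise $f$ over $Q$. On the event in (\ref{small}) we have $R<f(x^*)\le R+\delta$, since a larger value would make all points of $Q$ within $\delta$ of $x^*$ available.

Let $Q_0$ be the face of $Q$, possibly a vertex or $Q$ itself, which contains $x^*$ in its relative interior. Let $y_1,\dots,y_k$ be those of the accepted points which lie at distance exactly $f(x^*)$ from $x^*$. The points of the affine hull of $Q_0$ which are equidistant from $y_1,\dots,y_k$ form an affine space containing $x^*$. On this space $f(x)=|x-y_1|$ near $x^*$. Since $|x-y_1|^2$ is strictly convex and $x^*$ is a local maximum, the space is the single point $x^*$.

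For any tuple $y=(y_1,\dots,y_k)$ for which this space is a single point, let $r_{Q_0}(y)$ be the distance from that point to $y_1$. Take a vertex of $Q_0$ as origin. Then $r_{Q_0}$ is defined on a cone in $\R^{dk}$ and is homogeneous of degree one. On each ray, the conditions $|y|\le C$ and $R<r_{Q_0}(y)\le R+\delta$ define a set of length at most $C\delta$. So the set of $y\in(Q^+)^k$ with $R<r_{Q_0}(y)\le R+\delta$ has volume at most $C\delta$. The expected number of $k$-tuples of arrivals by time $s$ in this set is at most $C(bs)^k\delta$. Summing over $Q_0$ and $k\le K_0$ proves (\ref{small}).

Put $\varrho=d(K_0+1)+1$. Let $E_s$ be the event that $a_Q(s)>0$ and nothing is accepted in $Q^+$ during $(s,s^\varrho]$. On $E_s$, no arrival with mark at most $1/b$ falls during $(s,s^\varrho]$ in the part of $Q$ available at time $s$. Taking $\delta=s^{-K_0-1}$ in (\ref{small}), we get for large $s$
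$$\P(E_s)\le C/s+\exp\big(-c(s^\varrho-s)s^{1-\varrho}\big)\le C/s.$$
At most $K_0$ points are accepted in $Q^+$. So if $a_Q(s^{\varrho^{K_0+1}})>0$, then one of the events $E_{s^{\varrho^i}}$, $0\le i\le K_0$, occurs. This proves the second bound, with exponent $\varrho^{-K_0-1}$.

The last assertion follows from $\|a_Q(s)\|_4\le\|a_Q(s)\|_8\,\P(a_Q(s)>0)^{1/8}$ and $a_Q\le C$. \fin

{\em Proof of Lemma \ref{gam}.} A location with $j$ accepted neighbours has had at least $j$ arrivals within distance $R$. This gives $\E\gamma_j(s)\le Cms^j$ for every $m$.

Write $\gamma_j(s)=\sum_QU_Q$, where $U_Q\le a_Q(s)$ is the contribution of the cell $Q$. Fix $Q$ and an integer $r\ge1$. Form a second copy of the process by resampling all arrivals in cells at distance greater than $r$ from $Q$, and let $U_Q'$ be the resulting value. Call an arrival {\em discordant} if it is accepted in exactly one copy. A discordant arrival common to both copies has an earlier discordant neighbour. So if $U_Q\ne U_Q'$, there is a chain of $r$ common discordant arrivals, ordered in time within $(0,s]$. They lie in cells within distance $r$ of $Q$, and consecutive ones lie in equal or adjacent cells.

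Cover $(0,s]$ by $M\le C\log(2+s)$ periods $(0,1],(1,2],(2,4],\dots$. One period contains $k=\lceil r/M\rceil$ consecutive members of the chain. Consider a period $(s',2s']$. By Lemma \ref{holes}, outside an event of probability $Cr^de^{-cx}$, every cell within distance $r$ of $Q$ has available volume at most $x/s'$ at time $s'$ in both copies. A discordant arrival in this period falls in the union of the two sets available at time $s'$. Given the past, and outside the exceptional event, the expected number of chains of length $k$ in this union is at most
$$Cr^d\,\frac{(2\cdot3^dbx)^k}{k!}.$$
This is at most $Cr^de^{-k}$ if $x$ is a small constant times $k$. For the period $(0,1]$ the expected number is at most $Cr^dC^k/k!$. Therefore
$$\P(U_Q\ne U_Q')\le CMr^de^{-cr/M}.$$

Let $\widetilde U_Q$ be the conditional expectation of $U_Q$ given the arrivals in cells within distance $r$ of $Q$. Then
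$$\|U_Q-\widetilde U_Q\|_2\le\|U_Q-U_Q'\|_2\le2\|a_Q(s)\|_4\,\P(U_Q\ne U_Q')^{1/4}.$$
If $Q_1$ and $Q_2$ are at distance greater than $2r$, then $\widetilde U_{Q_1}$ and $\widetilde U_{Q_2}$ are independent. By Lemma \ref{holes},
$$|\Cov(U_{Q_1},U_{Q_2})|\le C(1+s)^{-2-c}\big(Mr^de^{-cr/M}\big)^{1/4}.$$
For cells at distance at most two, use the Cauchy--Schwarz inequality. Summing over all pairs gives $\Var\,\gamma_j(s)\le Cm(1+s)^{-2-c}M^C$. The factor $M^C$ is absorbed by decreasing $c$.

It remains to prove $\Var\,\gamma_j(s)\le Cms^j$ when $s$ is below a small constant. Add one arrival $z$ before time $s$, and join arrivals up to time $s$ whose locations are within $2R$ of each other. Let $S_z$ be the number of other arrivals in the component of $z$. Counting labelled trees gives
$$\P(S_z\ge k)\le(k+1)^{k-1}(Cs)^k/k!\le(Cs)^k.$$
Adding $z$ changes acceptances only within its component. If the neighbour count of a location changes, then all its neighbours belong to that component. Thus the change in $\gamma_j(s)$ is at most $\omega(1+S_z){\bf 1}\{S_z\ge j-1\}$, and its second moment is at most $Cs^{\max(j-1,0)}$. The Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{LP} bounds the variance by the integral of this second moment over $z$. The total intensity is $bms$, so $\Var\,\gamma_j(s)\le Cms^j$. \fin

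\end{document}
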